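# Sharp Sample Complexity and Tighter Performance Guarantees for Uncertainty Partitioning in Chance-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordiano, Jafarian and De Schutter approximate a chance-constrained program by splitting the uncertainty domain into $K$ cells. They certify feasibility and bracket the optimal value from $(K\log 2+\log\frac1\beta)/(2\delta^2)$ samples, where $\delta$ is the tightening of the risk level $\varepsilon$ and $\beta$ is the confidence parameter. We prove that, for $\varepsilon\le 1/2$,
$$\frac{\varepsilon}{\delta^2}\Big(\sqrt{\kappa K}+\sqrt{2(1-\varepsilon)\log\tfrac1\beta}\Big)^2,\qquad \kappa=0.4049\ldots,$$
samples suffice. For $\varepsilon\le1/4$, neither constant can be reduced, by this scheme or by any other rule that certifies a set of decisions with the same margin. We also remove the number of decision variables, and all regularity in the decision, from the performance bounds. Sampled representatives further reduce the quantization term on a $d$-dimensional grid from order $K^{-1/d}$ to $K^{-1/2-1/d}$.

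## I. Introduction

Decisions in control and operations research must often respect constraints that depend on a random disturbance. A chance constraint limits the probability of violation to a level $\varepsilon$. When the disturbance is known only through data, one needs to know how many observations make a computed decision safe, and how far its cost is from optimal.

Classical feasibility guarantees for sample approximations [2] and randomized methods [3], [4] depend on the size of the decision space. Exact risk laws are available for decisions determined by a suitable boundary set of samples [5]. Cordiano, Jafarian and De Schutter [1] take another route, which covers non-convex and logical constraints. They estimate the masses of $K$ fixed cells, and enforce the constraint robustly on cells of empirical mass at least $1-\varepsilon+\delta$. This gives a problem $\mathrm{PP}_{\varepsilon-\delta}$ whose size does not depend on the number $N$ of samples. If
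$$N\ge\frac{K\log2+\log(1/\beta)}{2\delta^2},\tag{1}$$
then, with probability at least $1-\beta$, all its feasible points are feasible for the original problem $\mathrm{CP}_\varepsilon$. Their main result [1, Thm. 2] adds a relaxed problem RP and states that, with probability at least $1-3\beta$,
$$J^\star_{\mathrm{RP}_{\varepsilon+\delta}}-c\le J^\star_{\mathrm{CP}_\varepsilon}\le J^\star_{\mathrm{PP}_{\varepsilon-\delta}}+c,\qquad c=c_1+c_2+c_3.\tag{2}$$
Here $c_1+c_2$ comes from covering the decision set and grows with its dimension, and $c_3$ is a quantization error. Better sample efficiency is left as future work in [1].

Part of the slack in (1) can be removed by known means, as in the one-sided analysis of [3]. A Chernoff bound for each of the $2^K$ unions of cells gives the sufficient condition
$$N\ge\frac{K\log2+\log(1/\beta)}{\mathrm{kl}(\varepsilon-\delta\,\|\,\varepsilon)},\tag{3}$$
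where kl is the Bernoulli relative entropy. We take (3) as the benchmark. The closest exact-constant result we know is that of Kontorovich and Pinelis [6], who determine the minimax expected excess risk of classification on a finite set. It does not cover simultaneous certification at a prescribed risk level.

For performance, dimension-free confidence bounds on the optimal value are known for convex programs with favorable geometry [7], and can be obtained from an independent validation sample [8]. Wasserstein error bounds for clustered data are developed in [9]. We assume no convexity and reserve no data. Our contributions are the following.

*1) Feasibility from fewer samples:* Theorem 1 gives a closed-form, non-asymptotic sample size. For large $K$ and small $\delta/\varepsilon$, it is smaller than (1) by a factor of about $0.856/\varepsilon$, and smaller than (3) by a factor of about $3.42(1-\varepsilon)$.

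*2) Performance bounds for arbitrary decision sets:* Theorem 2 strengthens (2). It holds at the smaller sample size, relaxes the risk level by an amount independent of $K$, and does not involve the decision dimension. Theorem 3 also eliminates $c_3$.

*3) Optimality:* Theorem 4 shows that both constants in our sample size are optimal, and that below the threshold the upper bound in (2) can fail with probability tending to one. Theorem 5 shows that our dependence on $K$ and $N$ is of the right order even for methods that only estimate the optimal value.

Sections II and III describe the problem and the scheme. Section IV contains the theorems, Section V discusses them, Section VI evaluates the sample sizes, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries and problem formulation

### A. Mathematical notation

We write $[K]=\{1,\dots,K\}$, $u_+=\max\{u,0\}$ and $p(\mathcal J)=\sum_{j\in\mathcal J}p_j$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The function
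$$z\bar\Phi(z)/\varphi(z)=\int_0^\infty e^{-y-y^2/(2z^2)}\,dy$$
increases strictly from $0$ to $1$ on $(0,\infty)$. Let $z_*$ be the point where it equals $1/2$. Numerically $z_*=0.6120\ldots$, so $0.6<z_*<0.62$. Set
$$q_*=\bar\Phi(z_*)=0.2702\ldots,\qquad \kappa=2z_*\varphi(z_*)=\frac{\varphi(z_*)^2}{q_*}=0.4049\ldots\tag{4}$$
The same Gaussian constants underlie Kelley's 27% rule [10].

We use the bounded-differences inequality [11, Ch. 6]: if a function $F$ of independent variables changes by at most $a_i$ when the $i$-th variable is changed, then
$$\mathbb E e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2s^2/8}\quad(\lambda\in\mathbb R),\qquad s^2=\textstyle\sum_ia_i^2.\tag{5}$$
Any bound of the form (5) implies $\Pr(F-\mathbb EF>s\sqrt{t/2})\le e^{-t}$. We also use Bernstein's inequality [11, Ch. 2]: a $\mathrm{Bin}(N,\varepsilon)$ variable exceeds $N\varepsilon+\sqrt{2N\varepsilon t}+t/3$ with probability at most $e^{-t}$.

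Optimal values are infima, with $\inf\emptyset=+\infty$. All events and selections are assumed measurable.

### B. Problem formulation

Let $\mathcal X\subseteq\mathbb R^{n_x}$, and let $\theta\in\mathbb R^{n_\theta}$ have unknown law $\mathbb P$. Given a cost $J\ge0$, a constraint function $g=\min_{h\in[Z]}g_h$ and $\varepsilon\in(0,1)$, consider
$$\mathrm{CP}_\varepsilon:\quad\min_{x\in\mathcal X}\ \bar J(x):=\mathbb E[J(x,\theta)]\quad\text{s.t.}\quad\mathbb P(g(x,\theta)>0)\le\varepsilon .$$
The optimal value and feasible set of a problem are denoted by $J^\star$ and $\mathcal F$, with its name as subscript.

## III. Uncertainty partitioning

### A. Partitioning scheme

We recall the scheme of [1].

**Assumption 1.** The samples $\theta_1,\dots,\theta_N$ are independent with law $\mathbb P$.

**Assumption 2.** Non-empty Borel cells $\mathcal D_1,\dots,\mathcal D_K$ are fixed before sampling. Their union $\mathcal D$ has probability one, and their pairwise intersections have probability zero.

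The *label* $\ell_i$ is the almost surely unique index of the cell containing $\theta_i$. Let $N_j$ count the labels equal to $j$, and put $p_j=\mathbb P(\mathcal D_j)$ and $\hat p_j=N_j/N$. Let $\hat\theta_j$ be the average of the samples in $\mathcal D_j$, or any point of $\mathcal D_j$ if $N_j=0$. The functions $J$ and $g_h$ are taken to be defined on the convex hull of $\mathcal D$. The approximate cost is
$$\hat J(x)=\textstyle\sum_j\hat p_jJ(x,\hat\theta_j).$$

Choose relaxations $\gamma_{h,j}(x)\ge\sup_{\theta\in\mathcal D_j}(g_h(x,\hat\theta_j)-g_h(x,\theta))$, and define
$$\begin{aligned}\mathcal J_{\rm P}(x)&=\{j:\text{ no }h\text{ satisfies }g_h(x,\cdot)\le0\text{ on all of }\mathcal D_j\},\\ \mathcal J_{\rm R}(x)&=\{j:\ g_h(x,\hat\theta_j)>\gamma_{h,j}(x)\text{ for every }h\}.\end{aligned}$$
The partition-based and relaxed problems are
$$\begin{aligned}\mathrm{PP}_\alpha:&\quad\min_{x\in\mathcal X}\hat J(x)\quad\text{s.t.}\quad\hat p(\mathcal J_{\rm P}(x))\le\alpha,\\ \mathrm{RP}_\alpha:&\quad\min_{x\in\mathcal X}\hat J(x)\quad\text{s.t.}\quad\hat p(\mathcal J_{\rm R}(x))\le\alpha .\end{aligned}$$
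By construction,
$$j\notin\mathcal J_{\rm P}(x)\Rightarrow g(x,\cdot)\le0\text{ on }\mathcal D_j,\qquad j\in\mathcal J_{\rm R}(x)\Rightarrow g(x,\cdot)>0\text{ on }\mathcal D_j.\tag{6}$$

### B. Probabilistic error

Let $v=\max_{0\le u\le\varepsilon}u(1-u)$, so that $v=\varepsilon(1-\varepsilon)$ for $\varepsilon\le1/2$. The following condition replaces (1).

**Assumption 3.** We have $\delta\in(0,\varepsilon]$, $\beta\in(0,1)$ and
$$N\ge\bar N:=\frac{\big(\sqrt{\kappa\varepsilon K}+\sqrt{2v\log(1/\beta)}\big)^2}{\delta^2}.\tag{7}$$

Our analysis does not count unions of cells. It charges each cell for the amount by which its count falls below a fraction $1-s$ of its mean. The key estimate bounds this charge regardless of the mass of the cell.

**Lemma 1.** If $Y$ is Poisson or binomial with mean $\mu$, then for every $s>0$,
$$\mathbb E\big((1-s)\mu-Y\big)_+\le\frac{\kappa}{4s}.$$

*Proof.* See Appendix A.

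**Lemma 2.** Under Assumptions 1–3, with probability at least $1-\beta$, every $\mathcal J\subseteq[K]$ with $\hat p(\mathcal J)\le\varepsilon-\delta$ satisfies $p(\mathcal J)\le\varepsilon$.

*Proof.* See Appendix B.

## IV. Feasibility and performance analysis

### A. Probabilistic feasibility

**Theorem 1.** Under Assumptions 1–3,
$$\mathbb P^N\big(\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}\subseteq\mathcal F_{\mathrm{CP}_\varepsilon}\big)\ge1-\beta .$$

*Proof.* By (6), $\mathbb P(g(x,\theta)>0)\le p(\mathcal J_{\rm P}(x))$. On the event of Lemma 2, the right-hand side is at most $\varepsilon$ for every $x\in\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}$. ∎

### B. Probabilistic performance bounds

Fix any norm $\|\cdot\|$ on $\mathbb R^{n_\theta}$.

**Assumption 4.** The set $\mathcal D$ has diameter $D\in(0,\infty)$. For every $x$, the function $J(x,\cdot)$ is $L$-Lipschitz on the convex hull of $\mathcal D$.

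Let $\rho\le D$ be the largest cell diameter. The quantization term in (2) is
$$c_3=\frac LN\sum_i\|\theta_i-\hat\theta_{\ell_i}\|.$$
In [1] it is also assumed that $\mathcal X$ has finite Euclidean diameter $R$ and that $J$ is $L_x$-Lipschitz in $x$. We call this *condition (X)* and use it only where stated. Under it, for a chosen $r\in(0,R]$, the other terms in (2) are
$$c_1=LD\sqrt{\frac H{2N}},\qquad c_2=2L_xr,\qquad H=\log\frac1\beta+n_x\log\frac{3R}r .$$

Let $\mathbb P_j$ be the law of $\theta$ conditioned on $\mathcal D_j$, and let $\mathbb E_j$ denote integration over $\theta\sim\mathbb P_j$ with the data held fixed. Cells with $p_j=0$ are ignored. Two quantities control the cost error for all decisions at once:
$$A=\sup_{f\ 1\text{-Lipschitz}}\sum_j(p_j-\hat p_j)\,\mathbb E_jf(\theta),\qquad B=\frac1N\sum_i\Big(\mathbb E_{\ell_i}\|\theta-\hat\theta_{\ell_i}\|-\|\theta_i-\hat\theta_{\ell_i}\|\Big).\tag{8}$$
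Put $d=\max\{n_\theta,3\}$ and $\Gamma=\min\{\frac12K^{1/2},\,24K^{1/2-1/d}\}$.

**Lemma 3.** Under Assumptions 1, 2 and 4, $\mathbb EA\le D\Gamma/\sqrt N$ and $\mathbb EB\le\rho K/N$. Changing one sample changes $A$ by at most $D/N$, and $B$ by at most $6\rho/N$.

*Proof.* See Appendix C.

We also consider a stratified cost, following [12], [13]. For an integer $1\le M\le N$, *retain* the first $m_j=\lceil M\hat p_j\rceil\le N_j$ samples of each cell, and let
$$\tilde J_M(x)=\sum_{i\text{ retained}}\frac{\hat p_{\ell_i}}{m_{\ell_i}}\,J(x,\theta_i).$$
This sum has fewer than $M+K$ terms, and $\tilde J_N$ is the ordinary sample average. Set $\sigma_M^2=D^2/N+\rho^2/M$ for $M<N$, and $\sigma_N^2=D^2/N$.

**Lemma 4.** Let Assumptions 1, 2 and 4 hold. For fixed $x$ and $t>0$, each of $\pm(\tilde J_M(x)-\bar J(x))$ exceeds $L\sigma_M\sqrt{t/2}$ with probability at most $e^{-t}$. Under (X), with probability at least $1-\beta$,
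$$\sup_x\big(\bar J(x)-\tilde J_M(x)\big)\le L\sigma_M\sqrt{H/2}+2L_xr .$$

*Proof.* See Appendix D.

The risk level of the relaxed problem will be increased only by
$$\delta_0=\min\left\{\sqrt{\frac{\log(2/\beta)}{2N}},\ \sqrt{\frac{2\varepsilon\log(2/\beta)}N}+\frac{\log(2/\beta)}{3N}\right\}.\tag{9}$$

**Theorem 2.** Let Assumptions 1–4 hold, and define
$$\underline c=LD\sqrt{\frac{\log(2/\beta)}{2N}},\qquad \bar c=L\left(\frac{D\Gamma}{\sqrt N}+\frac{\rho K}N+(D+6\rho)\sqrt{\frac{\log(1/\beta)}{2N}}\right).$$
With probability at least $1-3\beta$, we have $\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}\subseteq\mathcal F_{\mathrm{CP}_\varepsilon}$ and
$$J^\star_{\mathrm{RP}_{\varepsilon+\delta_0}}-c_3-\underline c\ \le\ J^\star_{\mathrm{CP}_\varepsilon}\ \le\ J^\star_{\mathrm{PP}_{\varepsilon-\delta}}+c_3+\bar c.\tag{10}$$
Under (X), $\bar c$ may be replaced by $\min\{\bar c,\,c_1+c_2\}$.

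*Proof.* For the lower bound we follow a single feasible decision, as in [2], [7], [8]. We may assume $J^\star_{\mathrm{CP}_\varepsilon}<\infty$. Fix $x\in\mathcal F_{\mathrm{CP}_\varepsilon}$. By (6), $N\hat p(\mathcal J_{\rm R}(x))$ is at most the number of samples with $g(x,\theta_i)>0$. This number is stochastically dominated by $\mathrm{Bin}(N,\varepsilon)$. By (5) or Bernstein's inequality, $x\in\mathcal F_{\mathrm{RP}_{\varepsilon+\delta_0}}$ with probability at least $1-\beta/2$.

Lipschitz continuity gives $|\hat J-\tilde J_N|\le c_3$. By Lemma 4, $\hat J(x)\le\bar J(x)+c_3+\underline c$ with probability at least $1-\beta/2$. Hence the event
$$J^\star_{\mathrm{RP}_{\varepsilon+\delta_0}}-c_3-\underline c\le\bar J(x)$$
has probability at least $1-\beta$. Along a deterministic feasible sequence with $\bar J(x)\downarrow J^\star_{\mathrm{CP}_\varepsilon}$, these events decrease. Their intersection, which is the lower bound, therefore has probability at least $1-\beta$.

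For the upper bound, every $x$ satisfies
$$\begin{aligned}\bar J(x)-\hat J(x)&=\sum_j(p_j-\hat p_j)\mathbb E_jJ(x,\theta)+\sum_j\hat p_j\mathbb E_j\big[J(x,\theta)-J(x,\hat\theta_j)\big]\\&\le L(A+B)+c_3 .\end{aligned}$$
By Lemma 3 and (5), $L(A+B)\le\bar c$ with probability at least $1-\beta$. Under (X), Lemma 4 with $M=N$ gives instead $\sup_x(\bar J-\hat J)\le c_1+c_2+c_3$ with the same probability. Both $\bar c$ and $c_1+c_2$ are deterministic, so the smaller one can be chosen in advance.

On the event of Theorem 1, $J^\star_{\mathrm{CP}_\varepsilon}\le\bar J(x)$ for all $x\in\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}$. Taking the infimum over these $x$, and a union bound over the three events, completes the proof. ∎

The term $c_3$ does not vanish as $N\to\infty$. It can be eliminated by changing only the objective. Let $\tilde J^\star$ denote the optimal values of PP and RP when $\hat J$ is replaced by $\tilde J_M$.

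**Theorem 3.** Let Assumptions 1–4 hold and $1\le M\le N$. Let $\hat x\in\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}$ be selected using only the labels and the retained samples, for instance by minimizing $\tilde J_M$. With probability at least $1-3\beta$, we have $\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}\subseteq\mathcal F_{\mathrm{CP}_\varepsilon}$,
$$J^\star_{\mathrm{CP}_\varepsilon}\ge\tilde J^\star_{\mathrm{RP}_{\varepsilon+\delta_0}}-L\sigma_M\sqrt{\tfrac12\log\tfrac2\beta},\tag{11}$$
and, whenever $\mathrm{PP}_{\varepsilon-\delta}$ is feasible,
$$J^\star_{\mathrm{CP}_\varepsilon}\le\bar J(\hat x)\le\tilde J_N(\hat x)+L\left(\frac{D\Gamma}{\sqrt N}+\frac{\rho(M+K)}N+\sqrt{\frac{(D^2+\rho^2)\log(1/\beta)}{2N}}\right).\tag{12}$$
Under (X), the statement also holds with (12) replaced by
$$J^\star_{\mathrm{CP}_\varepsilon}\le\tilde J^\star_{\mathrm{PP}_{\varepsilon-\delta}}+L\sigma_M\sqrt{H/2}+2L_xr.\tag{13}$$

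*Proof.* Inequalities (11) and (13) follow as in Theorem 2, with Lemma 4 applied directly to $\tilde J_M$.

For (12), let $\hat x$ be a fixed point of $\mathcal X$ when the problem is infeasible. We have
$$\bar J(\hat x)-\tilde J_N(\hat x)\le LA+\frac1N\sum_i\zeta_i,\qquad\zeta_i=\mathbb E_{\ell_i}J(\hat x,\theta)-J(\hat x,\theta_i).$$
The retained samples contribute at most $L\rho(M+K)/N$. Let $W$ be the contribution of the others.

Given the labels and the retained samples, $A$ and $\hat x$ are fixed. The remaining $\zeta_i$ are then independent and centered, and each ranges over an interval of length at most $L\rho$. Applying (5) conditionally to $W$, and then to $A$, gives
$$\mathbb E e^{\lambda(L(A-\mathbb EA)+W)}\le e^{\lambda^2L^2(D^2+\rho^2)/(8N)}.$$
With Lemma 3, the second inequality in (12) holds with probability at least $1-\beta$. Theorem 1 and a union bound finish the proof. ∎

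### C. Optimality of the bounds

Consider the following *test problem* on $K\ge2$ disjoint cells. The decisions are the subsets $\mathcal J\subseteq[K]$, encoded as binary vectors, and $Z=1$. The decision $\mathcal J$ violates the constraint exactly on the cells indexed by $\mathcal J$, so its risk is $p(\mathcal J)$. This problem already occurs in the affine class of [1]: take the constraint $\theta\le x$, with $x\in\{0,1\}^K$ and $\theta$ a standard basis vector.

**Definition 1.** A *rule* is a possibly randomized map from the $N$ samples to a set $\hat{\mathcal F}$ of decisions of the test problem. It is *admissible* if, for every $\mathbb P$:

- (i) $\Pr(\hat{\mathcal F}\subseteq\mathcal F_{\mathrm{CP}_\varepsilon})\ge1-\beta$;
- (ii) $\Pr(\mathcal J\in\hat{\mathcal F})\ge1/4$ for each fixed $\mathcal J\in\mathcal F_{\mathrm{CP}_{\varepsilon-\delta}}$.

Let $N^\star$ be the least $N$ for which an admissible rule exists.

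Condition (ii) is a weak way of requiring that the rule has margin at most $\delta$. A $\mathrm{Bin}(N,u)$ variable with $u>1/N$ is at least its mean with probability greater than $1/4$ [14]. Apply this to the number of samples at which $\mathcal J$ satisfies the constraint. Together with Theorem 1, it shows that $\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}$ is admissible when $\varepsilon\le1/4$ and $N\ge\bar N$ (note that $\bar N>3$). Thus $N^\star\le\lceil\bar N\rceil$.

**Lemma 5.** For each $m$, let $\xi_1,\dots,\xi_m$ be exchangeable with $\mathbb E\xi_1^2\le1$. Suppose that $(\xi_1,\xi_2)$ converges in law to two independent standard normals as $m\to\infty$. If $k/m\to q_*$, the sum of the $k$ largest $\xi_j$ is $m(\varphi(z_*)+o_P(1))$.

*Proof.* See Appendix E.

**Theorem 4.** Consider any sequence of parameters with $K\ge2$, $\varepsilon\le1/4$, $\beta\le1/8$ and $\delta/\varepsilon\to0$.

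1. If $K\to\infty$, then $N^\star\ge(1-o(1))\,\kappa\varepsilon K/\delta^2$.
2. If $\beta\to0$, then $N^\star\ge(1-o(1))\,2v\log(1/\beta)/\delta^2$.
3. Let $K\to\infty$ and $N=\lceil\lambda\kappa\varepsilon K/\delta^2\rceil$ with fixed $\lambda\in(0,1)$. There are laws $\mathbb P$ and costs independent of $\theta$ for which $J^\star_{\mathrm{CP}_\varepsilon}=1$, while $J^\star_{\mathrm{PP}_{\varepsilon-\delta}}=0$ with probability tending to one.

In particular, $N^\star/\bar N\to1$ whenever $K/\log(1/\beta)$ tends to $\infty$ or to $0$.

*Proof.* For parts 1 and 3, fix $\lambda\in(0,1)$ and put
$$N=\lceil\lambda\kappa\varepsilon K/\delta^2\rceil,\qquad m=K-1,\qquad k=\lceil q_*m\rceil.$$
For $\alpha\sim\varepsilon$, let $\bar p$ have its first $m$ entries equal to $\alpha/k$ and its last entry equal to $1-m\alpha/k$. The last entry is eventually positive because $\varepsilon\le1/4<q_*$. By (4),
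$$\frac{N\alpha}k\to\infty,\qquad\frac\varepsilon N=o(\delta^2),\qquad m\varphi(z_*)\sqrt{\frac{\alpha}{kN}}\sim\frac\delta{\sqrt\lambda}.\tag{14}$$

*Part 1.* A rule can ignore samples, so it suffices to show that eventually no rule is admissible at this $N$. Suppose that one is, along a subsequence. We construct a decision that is independent of the data, and hence often accepted, but is infeasible with high probability.

Choose $\tau>0$ with $\lambda(1+\tau)^3<1$, and let $\alpha=\varepsilon-(1+\tau)\delta$. Draw $p$ from the Dirichlet distribution with parameters $\tau N\bar p$, and let $\mathbb P$ put mass $p_j$ on a fixed point of $\mathcal D_j$.

For a fixed $k$-subset $\mathcal J\subseteq[m]$, the variable $p(\mathcal J)$ has mean $\alpha$ and variance at most $\varepsilon/(\tau N)=o(\delta^2)$. So $p(\mathcal J)\le\varepsilon-\delta$ with probability $1-o(1)$. By (ii), uniformly in $\mathcal J$,
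$$\Pr(\mathcal J\in\hat{\mathcal F})\ge1/4-o(1).\tag{15}$$

Given the data and $\hat{\mathcal F}$, the vector $p$ is Dirichlet with parameters $b_j=\tau N\bar p_j+N_j$, whose sum is $N_\tau=(1+\tau)N$. We can therefore generate the same joint law in another order. First draw the data and $\hat{\mathcal F}$. Then draw independent standard normals $G_1,\dots,G_K$ and set
$$X_j=Q_{b_j}(\Phi(G_j)),\qquad p_j=X_j\Big/\sum_iX_i,$$
where $Q_b$ is the quantile function of the $\mathrm{Gamma}(b,1)$ law.

Let $\mathcal S$ index the $k$ largest of $G_1,\dots,G_m$. It is a uniform $k$-subset of $[m]$, independent of the data and of $\hat{\mathcal F}$. Hence (15) holds with $\mathcal S$ in place of $\mathcal J$.

We now estimate $p(\mathcal S)$. Since $b/N_\tau$ is the conditional expectation of $p$ given the data, the variances of its linear functionals are at most those for $p$. Using the independence of $\mathcal S$ and $b$,
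$$b(\mathcal S)/N_\tau=\alpha+o_P(\delta).$$
Likewise, for $j\le m$ we have $\mathbb Eb_j=\bar b:=N_\tau\alpha/k\to\infty$ and $\operatorname{Var}(b_j/\bar b)\le k/(\tau N\alpha)\to0$.

Let $e(b)=\mathbb E|(Q_b(\Phi(G_1))-b)/\sqrt b-G_1|$ for deterministic $b>0$. Both terms in the difference have second moment one, so $e\le2$. The central limit theorem and uniform integrability give $e(b)\to0$ as $b\to\infty$. Thus
$$\mathbb E\big|X_j-b_j-\sqrt{\bar b}\,G_j\big|\le\mathbb E\big[\sqrt{b_j}\,e(b_j)\big]+\mathbb E\big|\sqrt{b_j}-\sqrt{\bar b}\big|=o\big(\sqrt{\bar b}\big),$$
with the same bound for all $j\le m$. Sum these errors over $[m]$, and apply Lemma 5 to the $G_j$. With (14), this yields
$$\frac{X(\mathcal S)}{N_\tau}=\alpha+\frac{\delta}{\sqrt{\lambda(1+\tau)}}+o_P(\delta).$$
Moreover $\sum_iX_i/N_\tau=1+O_P(N^{-1/2})$ and $\varepsilon N^{-1/2}=o(\delta)$. Therefore
$$p(\mathcal S)=\varepsilon+\delta\left(\frac1{\sqrt{\lambda(1+\tau)}}-(1+\tau)\right)+o_P(\delta).$$
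The bracket is a positive constant. So $\hat{\mathcal F}$ contains an infeasible decision with probability at least $1/4-o(1)$, which contradicts (i).

*Part 2.* Suppose that, along a subsequence, a rule is admissible at $N=\lceil2\lambda v\log(1/\beta)/\delta^2\rceil$ for a fixed $\lambda\in(0,1)$. Let $P_u$ put masses $u$ and $1-u$ on fixed points of the first two cells, and let $E$ be the event $\{1\}\in\hat{\mathcal F}$. By (ii), $P_{\varepsilon-\delta}^N(E)\ge1/4$. By (i) and continuity as $u\downarrow\varepsilon$, $P_\varepsilon^N(E)\le\beta$.

Under $P^N_{\varepsilon-\delta}$, Taylor expansion shows that $\Lambda=\log(dP^N_{\varepsilon-\delta}/dP^N_\varepsilon)$ has mean $(\lambda+o(1))\log(1/\beta)$ and variance $(2\lambda+o(1))\log(1/\beta)$. By Chebyshev's inequality, $\Lambda\le\sqrt\lambda\log(1/\beta)$ with probability $1-o(1)$. Changing measure gives $\beta\ge\beta^{\sqrt\lambda}(1/4-o(1))$, which is impossible as $\beta\to0$.

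*Part 3.* Take $p=\bar p$ with $\alpha=\varepsilon+\delta/K$. Give cost $0$ to the $k$-subsets of $[m]$ and cost $1$ to all other decisions. The former have risk $\alpha>\varepsilon$ and the empty set is feasible, so $J^\star_{\mathrm{CP}_\varepsilon}=1$.

Let $\mu=N\alpha/k$ and $\xi_j=(\mu-N_j)/\sqrt\mu$ for $j\le m$. Since $\mu\to\infty$ and $\alpha/k\to0$, the Lindeberg central limit theorem shows that Lemma 5 applies. By (14), the $k$ least populated of these cells have empirical mass
$$\alpha-(1+o_P(1))\,\delta/\sqrt\lambda .$$
This is below $\varepsilon-\delta$ with probability tending to one.

The last assertion follows from parts 1 and 2 and $N^\star\le\lceil\bar N\rceil$. ∎

In part 3 we have $L=0$, so all correction terms in (10) vanish. Hence $\kappa$ cannot be reduced in Theorem 2 either.

Estimating only the optimal value might be easier than certifying decisions. The next two results rule out a gain in order. Let $K\ge101$ and $m=\lfloor(K-1)/2\rfloor$, so that $m\ge50$ and $m\ge0.49K$. Pick points $a_0$ and $a_{j,\pm1}$, $j\in[m]$, in distinct cells of a disjoint partition.

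For $b\in(0,1/2]$, $\eta\in(0,1]$ and $\omega\in\{\pm1\}^m$, let $P_\omega$ give mass $b(1\pm\eta\omega_j)/m$ to $a_{j,\pm1}$ and the remaining mass to $a_0$. For $x\in\{\pm1\}^m$, let $E_x=\{a_{j,-x_j}:j\in[m]\}$.

**Lemma 6.** Suppose $2b\eta^2N\le m/32$. There is a non-empty $\mathcal C\subseteq\{\pm1\}^m$ such that, with $w(\omega)=\min_{x\in\mathcal C}P_\omega(E_x)$, no test based on $N$ samples distinguishes
$$w(\omega)=b(1-\eta)\qquad\text{from}\qquad w(\omega)>b(1-\eta/2)$$
with error probability at most $1/3$ for every such $\omega$.

*Proof.* See Appendix F.

**Theorem 5.** Let $K\ge101$.

1. Let $0<\Delta\le\varepsilon\le1/4$ and $N\le\varepsilon K/(600\Delta^2)$. There is a problem, with $J$ independent of $\theta$ and $g(x,\cdot)$ constant on cells, for which no statistic $U$ satisfies $J^\star_{\mathrm{CP}_\varepsilon}\le U\le J^\star_{\mathrm{CP}_{\varepsilon-\Delta}}$ with probability at least $2/3$ under every $\mathbb P$.
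2. Let $[0,D]^d$, with the maximum norm, be split into $K$ equal cubes, and let $N\ge K$ and $L>0$. There is a problem satisfying Assumption 4 for which no statistic $U$ satisfies
$$|U-J^\star_{\mathrm{CP}_\varepsilon}|\le\frac{LD\,K^{1/2-1/d}}{65\sqrt N}$$
with probability at least $2/3$ under every law supported on the cell centers.

*Proof.* 1) Take $b=\varepsilon+\Delta$ and $\eta=2\Delta/b$. Then $2b\eta^2N\le8K/600\le m/32$. Let each $x\in\mathcal C$ cost $0$ and violate the constraint exactly on the cells meeting $E_x$. Add one always feasible decision of cost $1$. The two cases of Lemma 6 give $J^\star_{\mathrm{CP}_{\varepsilon-\Delta}}=0$ and $J^\star_{\mathrm{CP}_\varepsilon}=1$, respectively, so $U$ would distinguish them.

2) Place the atoms at cell centers, which are at least $\rho=DK^{-1/d}$ apart. Take $b=1/2$, $\eta=\sqrt{m/(32N)}$, $\mathcal X=\mathcal C$, $g\equiv0$ and
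$$J(x,\theta)=L\big(\rho-\operatorname{dist}(\theta,E_x)\big)_+.$$
Then $J^\star_{\mathrm{CP}_\varepsilon}=L\rho\,w(\omega)$, and the two cases differ by more than $L\rho\eta/4$. Since $\eta/8>\sqrt{K/N}/65$, the statistic $U$ would distinguish them. ∎

Both orders are attained. In part 1, $U=J^\star_{\mathrm{PP}_{\varepsilon-\Delta/2}}$ succeeds with $O(\varepsilon K/\Delta^2)$ samples, by Theorem 1 and Chebyshev's inequality applied to a minimizer of $\mathrm{CP}_{\varepsilon-\Delta}$. In part 2 we have $c_3=0$, and for fixed $\beta$ the interval (10) has length $O(LDK^{1/2-1/d}/\sqrt N)$.

## V. Discussion on the results

### A. Comparison with the earlier guarantee

The Cauchy–Schwarz inequality gives
$$\delta^2\bar N\le\big(K\log2+\log\tfrac1\beta\big)\Big(\frac{\kappa\varepsilon}{\log2}+2v\Big).$$
The last factor is below $1/2$ for $\varepsilon\le0.23$. In that range, (7) is weaker than (1) for all $K$, $\delta$ and $\beta$. Theorems 2 and 3 use (7) only through the conclusion of Theorem 1, so they also hold under (1) or (3).

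Under the hypotheses of [1], we have $\delta_0\le\delta$ and $\underline c<c_1$. The interval of Theorem 2, with $\min\{\bar c,c_1+c_2\}$, is then always contained in (2), at the same confidence.

### B. Rates and computational cost

Take a cubic grid in dimension $d\ge3$, fixed $\beta$ and $M=K\le N$. For a uniform law and $N\gg K$, the term $c_3$ is of order $LDK^{-1/d}$. The correction terms in (11) and (12) are
$$O\Big(LD\big(K^{-1/2-1/d}+K^{1/2-1/d}N^{-1/2}\big)\Big).$$
The exponent $1/2+1/d$ is the classical optimal one for randomized integration of Lipschitz functions [15]. The constraints are unchanged, the objective has fewer than $2K$ terms, and (12) needs only one evaluation of the sample average.

The value $\tilde J_N(\hat x)$ can exceed $\tilde J^\star_{\mathrm{PP}_{\varepsilon-\delta}}$ if $\hat x$ overfits the retained samples. Under (X), the bound (13) accounts for this in advance.

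### C. Limitations

The exact optimality of the constants is asymptotic in $\delta/\varepsilon\to0$. When $K$ and $\log(1/\beta)$ grow proportionally, Theorem 4 determines $N^\star$ only within a factor $4+o(1)$. For methods that output a single value, we prove optimality only up to a constant factor. Finally, the part of the gap between PP and RP caused by robustifying over whole cells is a property of the partition, and our results do not reduce it.

## VI. Numerical example

The table evaluates the three sufficient sample sizes for $\beta=10^{-4}$. The first two rows use parameters from the control example of [1].

| $\varepsilon$ | $\delta$ | $K$ | Bound (1) | Bound (3) | Bound (7) |
|---|---|---|---|---|---|
| 0.15 | 0.01 | 20 | $1.15\cdot10^5$ | $5.77\cdot10^4$ | $6.94\cdot10^4$ |
| 0.15 | 0.01 | 200 | $7.39\cdot10^5$ | $3.70\cdot10^5$ | $2.52\cdot10^5$ |
| 0.01 | 0.001 | 200 | $7.39\cdot10^7$ | $2.83\cdot10^6$ | $1.76\cdot10^6$ |
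| 0.01 | 0.001 | 2000 | $6.98\cdot10^8$ | $2.67\cdot10^7$ | $1.07\cdot10^7$ |

For very coarse partitions (3) can be smaller than (7), so in practice one should use the smaller of the two.

## VII. Conclusions

For fixed confidence $\beta\le1/8$ and risk level $\varepsilon\le1/4$, certifying decisions on $K$ cells with margin $\delta$ takes $(\kappa+o(1))\varepsilon K/\delta^2$ samples as $K\to\infty$ and $\delta/\varepsilon\to0$. The scheme of [1] attains this limit. At the same sample size, the optimal value can be bracketed without any assumption on the decision set. The exact constant when $\log(1/\beta)$ is proportional to $K$ remains open.

## Appendix

### A. Proof of Lemma 1

A convex function $\psi$ satisfies $\psi(y)\ge\psi(0)+y(\psi(1)-\psi(0))$ at every integer $y\ge0$. Replacing a Bernoulli summand by a Poisson variable of the same mean therefore cannot decrease the expectation of a convex function of the sum. So we may assume that $Y$ is Poisson. We may also assume $\mu>0$ and $s<1$.

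Write $f_k(\mu)=e^{-\mu}\mu^k/k!$ and $F_k=\sum_{i\le k}f_i$. With $k=\lfloor(1-s)\mu\rfloor$,
$$s\,\mathbb E((1-s)\mu-Y)_+=s\mu(f_k-sF_k)\le\frac{\mu f_k^2}{4F_k}.$$
It suffices to show that $h_k(\mu):=\mu f_k^2/F_k\le\kappa$ for all $k\ge0$ and $\mu>0$.

We have $h_0=\mu e^{-\mu}\le1/e$. The function $h_1=\mu^3e^{-\mu}/(1+\mu)$ is largest at $\mu=(1+\sqrt{13})/2$, where it is below $0.37$.

Now let $k\ge2$ and $a=k+\frac12$. Since $h_k\le\mu f_k$ vanishes at $0$ and at $\infty$, it has an interior maximizer $\mu$. Put $z=(\mu-a)/\sqrt\mu$. Using $F_k'=-f_k$, stationarity gives
$$\sqrt\mu f_k=2zF_k,\qquad z>0,\qquad h_k(\mu)=2z\sqrt\mu f_k.\tag{16}$$

*Step 1: $z\le z_*$.* Let $\phi(u)=(u/2)f_k(u^2/4)$, which is proportional to $u^{2a}e^{-u^2/4}$, and let $u_0=2\sqrt\mu$. Then $F_k(\mu)=\int_{u_0}^\infty\phi$ and $(\log\phi)'(u_0)=-z$. Since $\mu>a$, we have $(\log\phi)''(u)=-2a/u^2-\frac12\ge-1$ for $u\ge u_0$. Hence
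$$F_k\ge\phi(u_0)\int_0^\infty e^{-zy-y^2/2}dy=\sqrt\mu f_k\,\frac{\bar\Phi(z)}{\varphi(z)}.$$
By (16), $2z\bar\Phi(z)\le\varphi(z)$, which means $z\le z_*$.

*Step 2: a bound on $\sqrt\mu f_k$.* Let $\Delta_k=\log k!-a\log a+a-\frac12\log2\pi$. By Stirling's formula, $\Delta_k\to0$. Moreover,
$$\Delta_{k+1}-\Delta_k=-\int_0^{1/2}\log\Big(1-\frac{u^2}{(k+1)^2}\Big)du\le\int_0^{1/2}\frac{u^2\,du}{a(a+1)}=\frac1{24a(a+1)}.$$
Summing gives $\Delta_k\ge-1/(24a)$. With $y=1-a/\mu=z/\sqrt\mu\in(0,1)$,
$$\mu-a+a\log\frac a\mu=\mu\sum_{i\ge2}\frac{y^i}{i(i-1)}\ge\frac{z^2}2+\frac{z^3}{6\sqrt\mu}.$$
Since $\sqrt\mu f_k=\mu^ae^{-\mu}/k!$, we obtain
$$\sqrt\mu f_k\le\varphi(z)\exp\Big(\frac1{24a}-\frac{z^3}{6\sqrt\mu}\Big).$$

*Step 3: conclusion.* As $z<0.62$ and $a\ge5/2$, we have $\sqrt\mu=z/2+\sqrt{z^2/4+a}\le0.8a$. By (16),
$$h_k(\mu)\le2z\varphi(z)\exp\Big(\frac{1-5z^3}{24a}\Big).$$
The logarithmic derivative in $z$ of the right-hand side is at least $1/z-z-z^2/4$, which is positive on $(0,0.62]$. So the right-hand side is at most its value at $z_*$. That value is below $\kappa$, because $5z_*^3>5(0.6)^3>1$. ∎

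### B. Proof of Lemma 2

Define
$$\mathcal Y=\Big\{y\in[0,1]^K:\sum_jp_jy_j=\varepsilon\Big\},\qquad V=\min_{y\in\mathcal Y}\sum_iy_{\ell_i}.$$
Suppose $p(\mathcal J)>\varepsilon$ and $\hat p(\mathcal J)\le\varepsilon-\delta$. Then $y=\varepsilon\mathbf 1_{\mathcal J}/p(\mathcal J)$ lies in $\mathcal Y$, so $V\le N(\varepsilon-\delta)$. We bound the probability of this last event.

*Mean.* For $y\in\mathcal Y$ and $s>0$,
$$(1-s)N\varepsilon-\sum_jy_jN_j=\sum_jy_j\big((1-s)Np_j-N_j\big)\le\sum_j\big((1-s)Np_j-N_j\big)_+ .$$
Lemma 1 gives $N\varepsilon-\mathbb EV\le sN\varepsilon+\kappa K/(4s)$. Optimizing over $s$,
$$\mathbb EV\ge N\varepsilon-\sqrt{\kappa\varepsilon KN}.\tag{17}$$

*Lower tail.* Let $V_{-i}$ be the minimum with the $i$-th sample omitted. Let $y^{(i)}$ be a minimizer chosen as a function of the other labels. Then $0\le V-V_{-i}\le y^{(i)}_{\ell_i}$, and given the other labels the right-hand side has mean $\varepsilon$.

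Let $\mathcal G_i$ be the $\sigma$-algebra generated by $\ell_1,\dots,\ell_i$. It follows that
$$T_i:=\mathbb E[V-V_{-i}\mid\mathcal G_i]\in[0,1],\qquad u_i:=\mathbb E[T_i\mid\mathcal G_{i-1}]\le\varepsilon .$$
Since $V_{-i}$ does not depend on $\ell_i$, we have $\mathbb E[V\mid\mathcal G_i]-\mathbb E[V\mid\mathcal G_{i-1}]=T_i-u_i$. For $\lambda\ge0$, convexity gives
$$\log\mathbb E\big[e^{-\lambda(T_i-u_i)}\mid\mathcal G_{i-1}\big]\le\lambda u_i+\log(1-u_i+u_ie^{-\lambda}).$$
The right-hand side and its first derivative vanish at $\lambda=0$. Its second derivative is $\tilde u(1-\tilde u)$, where $\tilde u=u_ie^{-\lambda}/(1-u_i+u_ie^{-\lambda})\le\varepsilon$. It is therefore at most $v\lambda^2/2$.

Iterating over $i$ and applying Markov's inequality yields $\Pr(\mathbb EV-V\ge t)\le e^{-t^2/(2Nv)}$. By (17) and (7), the event $V\le N(\varepsilon-\delta)$ forces
$$\mathbb EV-V\ge N\delta-\sqrt{\kappa\varepsilon KN}\ge\sqrt{2Nv\log(1/\beta)} .$$
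It thus has probability at most $\beta$. ∎

### C. Proof of Lemma 3

*The term $A$.* Changing one label changes $\sum_j\hat p_j\mathbb E_jf$ by at most $D/N$ for every 1-Lipschitz $f$. This gives the bounded difference.

For the mean, we adapt the multiscale argument of Dudley [16]; see also [17]. The signed measure $\nu=\sum_j(p_j-\hat p_j)\mathbb P_j$ has total mass zero. It is the conditional expectation, given the labels, of $\mathbb P$ minus the empirical measure. By the Jensen and Cauchy–Schwarz inequalities, for any fixed Borel partition $S_1,\dots,S_n$ of $\mathcal D$,
$$\mathbb E\sum_{i=1}^n|\nu(S_i)|\le\sqrt{n/N},\qquad\mathbb E|\nu|(\mathcal D)\le\mathbb E\sum_j|p_j-\hat p_j|\le\sqrt{K/N}.\tag{18}$$
A 1-Lipschitz function has oscillation at most $D$, so $\mathbb EA\le\frac D2\sqrt{K/N}$.

For the other bound, let $r_t=3\cdot2^tDK^{-1/d}$, and let $T\ge0$ be the first index with $r_T\ge D$. For $t<T$, a volume comparison gives an $r_t$-net $\mathcal N_t\subseteq\mathcal D$ with at most $(3D/r_t)^d=2^{-td}K$ points. Let $\mathcal N_T$ be a single point. Let $\pi_0(\theta)$ be a point of $\mathcal N_0$ nearest to $\theta$, and $\pi_{t+1}(\theta)$ a point of $\mathcal N_{t+1}$ nearest to $\pi_t(\theta)$, with ties broken in a fixed order. Then
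$$f=(f-f\circ\pi_0)+\sum_{t<T}(f\circ\pi_t-f\circ\pi_{t+1})+\text{constant}.$$
The first term is bounded by $r_0$. The $t$-th summand is bounded by $r_{t+1}$ and is constant on the fibers of $\pi_t$. By (18) and $d\ge3$,
$$\mathbb EA\le r_0\sqrt{\frac KN}\Big(1+2\sum_{t\ge0}2^{t(1-d/2)}\Big)\le\frac{24DK^{1/2-1/d}}{\sqrt N}.$$

*The term $B$.* We use the replace-one argument of stability theory [18]. Condition on the labels and fix $i$ with $\ell_i=j$. Let $\theta'\sim\mathbb P_j$ be independent of the data, and let $\hat\theta_j'$ be the cell average with $\theta_i$ replaced by $\theta'$. Then $\|\hat\theta_j-\hat\theta_j'\|\le\rho/N_j$, and $(\theta',\hat\theta_j')$ has the same law as $(\theta_i,\hat\theta_j)$. So the $i$-th summand of $B$ in (8) has conditional mean at most $\rho/N_j$. Summing gives $\mathbb EB\le\rho K/N$.

Finally, add a point to a cell containing $n$ points. If $n\ge1$, the average moves by at most $\rho/(n+1)$, so each old summand changes by at most $2\rho/(n+1)$. The new summand lies in $[-\rho,\rho]$. The sum thus changes by at most $3\rho$. A replacement is one removal and one addition, so it changes $B$ by at most $6\rho/N$. ∎

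### D. Proof of Lemma 4

For $M=N$, the first claim follows from (5). Let $M<N$, and condition on the labels. The samples are then independent with laws $\mathbb P_{\ell_i}$, and each $J(x,\theta_i)$ ranges over an interval of length at most $L\rho$. The weights in $\tilde J_M$ are fixed, sum to one, and are at most $1/M$. Their squares therefore sum to at most $1/M$.

The conditional mean of $\tilde J_M(x)$ is $N^{-1}\sum_i\mathbb E_{\ell_i}J(x,\theta)$. This is an average of independent terms with mean $\bar J(x)$ and range at most $LD$. Two applications of (5) give
$$\mathbb E e^{\lambda(\tilde J_M(x)-\bar J(x))}\le e^{\lambda^2L^2\sigma_M^2/8},$$
which proves the first claim.

For the second, apply the first with $t=H$ on an $r$-net of $\mathcal X$ with at most $(3R/r)^{n_x}$ points, as in [1, Lemma 3]. Both $\bar J$ and $\tilde J_M$ are $L_x$-Lipschitz, so passing from the net to $\mathcal X$ costs $2L_xr$. ∎

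### E. Proof of Lemma 5

Let $\psi$ be bounded and almost everywhere continuous. By exchangeability and convergence of pairs, the mean of $m^{-1}\sum_j\psi(\xi_j)$ tends to $\int\psi\varphi$ and its variance tends to zero. Since $\mathbb E\xi_1^2\le1$, truncation extends the convergence in probability to $\psi(u)=u\mathbf 1_{\{u>z_*\}}$.

Thus $\mathcal T=\{j:\xi_j>z_*\}$ has $m(q_*+o_P(1))$ elements, and $\sum_{j\in\mathcal T}\xi_j=m(\varphi(z_*)+o_P(1))$. The set $\mathcal T$ and the index set of the $k$ largest values are nested, so they differ in $o_P(m)$ indices. Since $\sum_j\xi_j^2=O_P(m)$, the Cauchy–Schwarz inequality shows that the two sums differ by $o_P(m)$. ∎

### F. Proof of Lemma 6

We use a random-coding argument of soft-covering type [19]. Draw $T=\lceil e^{m/16}\rceil$ independent uniform vectors $x^1,\dots,x^T\in\{\pm1\}^m$. Define
$$Q=2^{-m}\sum_\omega P_\omega^N,\qquad Q_T=\frac1T\sum_tP^N_{x^t}.$$
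Let $P_0$ be the law obtained by setting $\omega=0$. The density of each $P_\omega^N$ with respect to $P_0^N$ has second moment $(1+2b\eta^2)^N\le e^{m/32}$. The density of $Q_T$ is an average of $T$ independent terms whose mean is the density of $Q$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathrm{TV}(Q_T,Q)\le\tfrac12\sqrt{e^{m/32}/T}\le\tfrac12e^{-m/64}<0.23 .$$
Fix a realization with $\mathrm{TV}(Q_T,Q)<0.23$, and let $\mathcal C=\{x^1,\dots,x^T\}$.

We have $P_\omega(E_x)=b(1-\eta\,x^\top\omega/m)$. So every $\omega\in\mathcal C$ belongs to the first case. By (5) and a union bound, a uniform $\omega$ fails to belong to the second case with probability at most
$$Te^{-m/8}\le2e^{-m/16}<0.09.$$
A test with errors at most $1/3$ would announce the first case with probability at least $2/3$ under $Q_T$, and at most $1/3+0.09$ under $Q$. The difference exceeds $0.23$, a contradiction. ∎

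## References

[1] F. Cordiano, M. Jafarian, and B. De Schutter, "Uncertainty partitioning with probabilistic feasibility and performance guarantees for chance-constrained optimization," arXiv:2505.20927, 2025.

[2] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

[3] T. Alamo, R. Tempo, and E. F. Camacho, "Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, 2011.

[5] G. C. Calafiore, "Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification," arXiv:2609.01355, 2026.

[6] A. Kontorovich and I. Pinelis, "Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model," *Ann. Statist.*, vol. 47, 2019.

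[7] V. Guigues, A. Juditsky, and A. Nemirovski, "Non-asymptotic confidence bounds for the optimal value of a stochastic program," *Optim. Methods Softw.*, vol. 32, 2017.

[8] W.-K. Mak, D. P. Morton, and R. K. Wood, "Monte Carlo bounding techniques for determining solution quality in stochastic programs," *Oper. Res. Lett.*, vol. 24, 1999.

[9] E. Figueiredo, S. Adams, and L. Laurenti, "Efficient distribution learning with error bounds in Wasserstein distance," arXiv:2602.08063, 2026.

[10] T. L. Kelley, "The selection of upper and lower groups for the validation of test items," *J. Educ. Psychol.*, vol. 30, 1939.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[12] S. Haber, "A modified Monte-Carlo quadrature," *Math. Comp.*, vol. 20, 1966.

[13] T. Homem-de-Mello, "On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling," *SIAM J. Optim.*, vol. 19, 2008.

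[14] S. Greenberg and M. Mohri, "Tight lower bound on the probability of a binomial exceeding its expectation," *Statist. Probab. Lett.*, vol. 86, 2014.

[15] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," 1959; English translation in *J. Complexity*, vol. 31, 2015.

[16] R. M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Ann. Math. Statist.*, vol. 40, 1969.

[17] J. Weed and F. Bach, "Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance," *Bernoulli*, vol. 25, 2019.

[18] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[19] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.
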